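# Variance of the k-Nearest Neighbor Entropy Estimator for Concentrated von Mises-Fisher Distributions in High Dimensions: Lower Bounds and a Sharp Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variance of the $k$-nearest neighbor (knn) entropy estimator on $\mathbb S^{p-1}$ has been approximated by $\{V_f[\ln f]+\psi_1(k)\}/n$. We examine this approximation for fixed $k$ as $n$ and $p$ tend to infinity. The models are the von Mises-Fisher distributions with concentration at least a constant multiple of $p$, and the standard normal distribution. If $\ln n=o(p)$, the true variance is larger by an explicit power of $n$; for normal data it is $p\,n^{-1/2+o(1)}$. If $\ln n=o(p^{1/3})$, the exact constant and asymptotic normality are obtained. The approximation passes from being too small by an unbounded factor to being asymptotically exact at $n=(c\,p/\ln p)^{p/4}$, and the critical value of $c$ is found. It also follows that the exponential dependence on dimension in known variance bounds is unavoidable.

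**Keywords:** hyperspherical distribution; differential entropy; $k$-nearest neighbor; variance lower bound; high dimension; hubness

## 1. Introduction

The entropy of a random vector $X$ with density $f$ is $H(f)=-E_f[\ln f(X)]$. Kozachenko and Leonenko [1] estimated it from nearest neighbor distances, and Singh *et al.* [2] used the $k$-th neighbor. For an *i.i.d.* sample $X_1,\dots,X_n$ on the unit hypersphere $\mathbb S^{p-1}$, Li *et al.* [3] proposed

$$H_n=\frac1n\sum_{i=1}^n\ln[nS(\phi_i)]-\psi(k)$$

where $\phi_i$ is the angle between $X_i$ and its $k$-th nearest neighbor, $S(\phi)$ is the area of a cap of angle $\phi$, and $\psi$ is the digamma function. Arguing that the summands are asymptotically pairwise independent, they suggested

$$V[H_n]\approx\frac1n\{V_f[\ln f(X)]+\psi_1(k)\},\qquad \psi_1=\psi' \tag{1}$$

They applied this to the von Mises-Fisher distribution $\mathrm{vMF}_p(\mu,\kappa)$, whose density is proportional to $e^{\kappa\mu^Tx}$. The dimension enters (1) only through $V_f[\ln f]$, so one may hope to turn (1) into a bound valid in all dimensions. This paper shows how far that can be done.

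In fixed dimension, Penrose and Yukich [4] obtained variance asymptotics on manifolds. Delattre and Fournier [5] showed that, for $k=1$ and regular densities on $\mathbb R^d$, the term $\psi_1(1)$ has to be replaced by a constant depending on $d$. The values tabulated by Berrett *et al.* [6] rise only from 2.14 at $d=1$ to 2.85 at $d=10$. In contrast, the variance bounds of Biau and Devroye [7], Singh and Póczos [8] and Jiao *et al.* [9] combine the Efron-Stein inequality [10] with the largest possible in-degree of the knn graph, which is exponential in the dimension. These results do not say which behavior occurs for a standard model when $n$ and $p$ are both large.

Points of large in-degree, called hubs, were studied by Newman *et al.* [11] in iterated limits and by Radovanović *et al.* [12]. The closest recent work is by Chen [13]. For normal samples with dimension proportional to $\ln n$, Chen showed that nearest neighbors are displaced toward the mean, and derived the behavior of the graph counts that govern two-sample tests. The same displacement drives Theorem 4.4 below.

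We work under the following conditions:

$(A_1)$: $k$ is fixed, and $f$ is $\mathrm{vMF}_p(\mu,\kappa)$ with $\beta p\le\kappa\le\infty$ for a fixed $\beta>0$;

$(A_2)$: $n\to\infty$ and $p\to\infty$.

Here $\kappa=\infty$ stands for the standard normal distribution on $\mathbb R^{p-1}$, with volumes of Euclidean balls in place of cap areas. Let $m\in(0,1]$ solve $1/m-m=(p-3)/\kappa$, and put

$$\theta=\frac{m^2}{1+m^2},\qquad \eta=\frac{m^2}{1+3m^2},\qquad \tau=\frac{m^2(1+m^2)}4\,p\,n^{-4/p}$$

Under $(A_1)$, $m$ is bounded away from zero, and we shall see that $V_f[\ln f]\sim\theta p$. For normal data, $m=1$, $\theta=1/2$ and $\eta=1/4$. Let $R_n$ be the ratio of the left side of (1) to the right side. Table 1 lists the results.

**Table 1.** Ratio of the true variance to the approximation (1), under $(A_1)$ and $(A_2)$.

| Sample size | $R_n$ | Reference |
|---|---|---|
| $\ln n=o(p^{1/3})$ | $\sim$ explicit constant $\times\ n^{2\eta}(\ln n)^{-1-\eta}$ | Theorem 3.3 |
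| $\ln n=o(p)$ | $n^{2\eta+o(1)}$ | Theorem 3.2 |
| $\liminf (\ln n)/p>0$ and $\tau/\ln p\to\infty$ | at least $e^{c\tau}$ for some $c>0$ | Theorem 4.4 |
| $\tau/\ln p\to t\in(1,\infty)$ | $p^{t-1+o(1)}$ | Theorem 4.3 |
| $\limsup\tau/\ln p<1$ | $1+o(1)$ | Theorem 4.3 |

In Section 2, we bound the variance on both sides by the influence of one observation. Section 3 treats subexponential sample sizes. Section 4 treats larger samples and locates the threshold. Section 5 discusses the results and their limits.

## 2. Representation of the Variance

Throughout, $X$ and $Y$ are independent with density $f$, and $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ may change from line to line. They depend only on $k$, $\beta$ and the fixed constants of the statement at hand. We write $\asymp$ for equality up to such constants. Estimates are for sufficiently large $p$, and also for large $n$ where $(A_2)$ is assumed.

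### 2.1. Coordinates

Put $N=p-3$ and $\varepsilon=N/\kappa\in[0,1/\beta]$. On the sphere, let $D(x,y)=(1-x^Ty)/\varepsilon$. In the normal case, rescale the covariance to $I/N$, and let $\mu=0$ and $D(x,y)=\|x-y\|^2/2$. In both cases $\sqrt D$ is a multiple of the Euclidean distance. Define

$$a(x)=D(x,\mu),\qquad g(s)=s(2-\varepsilon s),\qquad \mathcal S(s)=\int_0^s g(t)^{N/2}dt$$

We normalize area so that the cap $\{y:D(x,y)\le s\}$ has area $\mathcal S(s)$. This shifts $H_n$ and $\ln f$ by constants, and gives $f(x)=e^{-Na(x)}/Z$ for a constant $Z$. Let $F(a,s)$ be the probability of this cap when $a(x)=a$.

Suppose two sides of a triangle have $D$-lengths $a,b$ and meet at an angle with cosine $U$. By the law of cosines, the third side has $D$-length

$$d(a,b,U)=a+b-\varepsilon ab-\sqrt{g(a)g(b)}\,U \tag{2}$$

Let $e(x)\in\mathbb S^{p-2}$ be the direction of $x$ as seen from $\mu$. Then $e(X)$ is uniform and independent of $a(X)$. The cosine $U$ between a uniform direction and a fixed one has density proportional to $(1-u^2)^{(N-1)/2}$.

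The density of $a(X)$ is $e^{-NI(a)}/Z$, where $I(a)=a-\frac12\ln g(a)$ is convex. At $a_0=m/(1+m)$ we have

$$g(a_0)=1-\varepsilon a_0=m,\qquad I'(a_0)=0,\qquad I''(a_0)=1/\theta$$

We write $\bar a=a-a_0$ and $\bar b=b-a_0$. Since $\varepsilon m=1-m^2$, we have $c\le s(\ln g)'(s)\le1$ for $0<s\le m+c$. Integration gives

$$\mathcal S(s)\asymp s\,g(s)^{N/2}/N,\qquad 0<s\le m+c \tag{3}$$

The next lemma is a quantile coupling of a standard kind (*cf.* Mason and Zhou [14]). Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The *normal score* $\zeta^*$ of a continuous random variable $\zeta$ is the increasing function of $\zeta$ that is standard normal.

**Lemma 2.1.** *Assume $(A_1)$, and let $\zeta$ be $\sqrt{N/\theta}\,\bar a(X)$ or $-\sqrt N\,U$.*

*(i) The density of $\zeta$ is $\varphi(y)\exp\{O((1+|y|^3)/\sqrt N)\}$ for $|y|\le c\sqrt N$. Moreover, $P(|\zeta|>t)\le Ce^{-c\min(t^2,\,t\sqrt N)}$ for all $t>0$.*

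*(ii) If $1\le t=o(\sqrt N)$, then $|\zeta-\zeta^*|\le Ct^2/\sqrt N$ whenever $|\zeta^*|\le t$.*

**Proof.** In both cases the density is proportional to $e^{-\chi}$, where $\chi$ is convex, $\chi(0)=0$, and $\chi'(y)=y\{1+O((1+|y|)/\sqrt N)\}$ for $|y|\le 2c\sqrt N$. Let $0\le y,w\le c\sqrt N$ and $Q=yw+w^2/2$. For small $c$,

$$\big|e^{-\chi(y+w)+\chi(y)}-e^{-Q}\big|\le CN^{-1/2}(1+y+w)Qe^{-Q/2}$$

The integral of the right side over $w$ is $O(N^{-1/2})$. By convexity, the range $w>c\sqrt N$ contributes an exponentially small amount. Since $\int_0^\infty e^{-Q}dw\asymp1/(1+y)$, we obtain

$$\int_y^\infty e^{-\chi}=\sqrt{2\pi}\,\Phi(-y)\exp\{O((1+y^3)/\sqrt N)\}$$

The left tail is treated in the same way. Taking $y=0$ determines the normalizing constant, and (i) follows, with convexity giving the tail bound.

For $0\le y\le2t$, the score $y^*$ of $y$ therefore satisfies $\ln\Phi(-y^*)=\ln\Phi(-y)+O((1+y^3)/\sqrt N)$. The normal hazard rate is at least $c(1+y)$ within distance $(1+y)/2$ of $y$. Hence $|y^*-y|\le C(1+y^2)/\sqrt N$. The same holds for negative $y$, and monotonicity gives (ii). □

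Lemma 2.1 implies

$$V_f[\ln f]=N^2V[a(X)]\sim\theta p,\qquad Z\asymp N^{-1/2}m^{N/2}e^{-Na_0} \tag{4}$$

It also allows us to fix a constant $K\ge2$ such that $P(a(X)>K)\le Ce^{-10N}$.

**Lemma 2.2.** *Assume $(A_1)$. Let $D_{i,j}$ be the $D$-distance from $X_i$ to its $j$-th nearest neighbor. For fixed $j,r$ and all $n>j$,*

$$\|\ln[n\mathcal S(D_{1,j})/Z]\|_r\le CN$$

**Proof.** If $a(x)=a$ and $D(x,y)\le s$, then $0\le a(y)\le2(a+s)$. Thus

$$0\le\ln[\mathcal S(s)/Z]-\ln F(a,s)\le2N(a+s)$$

The variable $F(a(X_1),D_{1,j})$ is $\mathrm{Beta}(j,n-j)$, so the logarithm of $n$ times it has bounded moments. Finally, $D_{1,j}\le2\sum_{i\le j+1}a(X_i)$, which has bounded moments by Lemma 2.1. □

### 2.2. Influence of One Observation

Let $\gamma(x,y)$ be a square integrable kernel, not necessarily symmetric, and let $n\ge k+5$. We call $\{\gamma(X_i,X_j):j\ne i\}$ *row $i$*. Let $\ell_i$ be its $k$-th smallest element and $\ell_i+J_i$ the next one. Put $T=n^{-1}\sum_i\ell_i$.

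For $i\ge2$, let $\Delta_i$ be the increase of $\ell_i$ when $X_1$ is deleted. Define

$$\Delta=\sum_{i\ge2}\Delta_i,\qquad h(y)=E[\Delta\mid X_1=y]$$

Moments of $h$ will mean moments of $h(X_1)$. Let $M_i(u)$ count the indices $j\notin\{1,i\}$ with $\gamma(X_i,X_j)\le u$. Put $q_x(u)=P(\gamma(x,Y)\le u)$ and $B_n(q)=P(BIN(n-2,q)=k-1)$. Then

$$\Delta_i=\int\mathbf 1\{\gamma(X_i,X_1)\le u,\ M_i(u)=k-1\}\,du \tag{5}$$

$$h(y)=(n-1)\,E\int\mathbf 1\{\gamma(X,y)\le u\}\,B_n(q_X(u))\,du \tag{6}$$

We also need

$$\Omega(u,u')=P\{\gamma(X_2,X_1)\le u,\ \gamma(X_3,X_1)\le u'\mid X_2,X_3\}$$

$$\Pi(u,u')=P\{M_2(u)=M_3(u')=k-1\mid X_2,X_3\}$$

**Lemma 2.3.** *We have*

$$\|h\|_2-Eh-\|\ell_1\|_2\le\sqrt{nV[T]}\le\|\Delta\|_2+\|\ell_1\|_2 \tag{7}$$

*For $r>0$ and every event $\mathcal E$ that is symmetric in $\{X_j:j\ne2\}$,*

$$(n-1)E[\Delta_2^r\mathbf 1_{\mathcal E}]=kE[J_2^r\mathbf 1_{\mathcal E}] \tag{8}$$

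*In particular, $Eh=kEJ_2$. Furthermore,*

$$E[\Delta_2\Delta_3]=\iint E[\Omega\Pi]\,du\,du',\qquad \Pi(u,u')\le Ce^{-n[q_{X_2}(u)+q_{X_3}(u')]/8} \tag{9}$$

**Proof.** The difference $nT-(\ell_1-\Delta)$ does not depend on $X_1$. The Efron-Stein inequality [10] thus gives $nV[T]\le E(\ell_1-\Delta)^2$. Projecting $T$ onto sums of functions of one observation gives

$$nV[T]\ge V\big[E(\ell_1\mid X_1)-h(X_1)\big]$$

These two bounds imply (7).

If $J_2>0$, exactly $k$ of the $n-1$ possible deletions change $\ell_2$, each by $J_2$. If $J_2=0$, none does. Exchangeability gives (8).

Given $X_2$ and $X_3$, the counts in (5) are independent of $X_1$, which gives the identity in (9). Also,

$$P(M_2(u)<k\mid X_2,X_3)\le2^{k-1}(1-q_{X_2}(u)/2)^{n-3}\le Ce^{-nq_{X_2}(u)/4}$$

The Cauchy-Schwarz inequality now bounds $\Pi$. □

The proof of (9) also applies when the integral in (5) is restricted to a range determined by $X_i$.

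**Remark.** High dimension alone does not spoil (1). For the uniform distribution, let $\gamma$ be the logarithm of $n$ times the relative cap area. Then $q=q_x(u)=e^u/n$ for $u\le\ln n$, and $du=dq/q$ and $E\Omega=qq'$. Hence (9) gives $E[\Delta_2\Delta_3]\le C/n^2$. By (7) and (8), $nV[H_n]$ is bounded by a constant depending only on $k$.

## 3. Variance for Subexponential Sample Sizes

In this section $(A_1)$ and $(A_2)$ hold, and $\ln n=o(p)$. Put

$$L=\sqrt{2\ln n},\qquad \rho=\frac\theta{1+\theta}\in[c,1/3],\qquad \sigma^2=\theta^2(1+\theta)N$$

Note that $\eta=\rho/(1+\rho)$. Let $\varphi_\rho$ and $\Phi_\rho$ be the density and distribution function of a standard normal pair with correlation $\rho$. We use the bivariate Mills ratio (Savage [15]):

$$\Phi_\rho(u,u')\sim(1+\rho)^2u^{-2}\varphi_\rho(u,u')\quad\text{as }u\to-\infty,\ u'/u\to1 \tag{10}$$

### 3.1. Normal Approximation of the Kernel

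Let $\xi(x)$ be the normal score of $a(x)$, and let $W(x,y)$ be the normal score of $-e(x)^Te(y)$. Define

$$G(x,y)=\sqrt\rho\,\xi(y)+\sqrt{1-\rho}\,W(x,y)$$

For each $x$, $G(x,Y)$ is standard normal. Given $X_1$, the variables $W(X_i,X_1)$, $i\ge2$, are independent and standard normal. Hence the variables $G_i=G(X_i,X_1)$ are jointly normal with common correlation $\rho$. Normal approximation of the array of distances goes back to [11]; here we need a version in which $n$ grows with $p$.

**Lemma 3.1.** *There is a kernel $\gamma$ with $|\gamma-G|\le\delta:=CL^2/\sqrt N$ everywhere, whose statistic $T$ satisfies*

$$H_n=\mathrm{const}+\sigma(T+r_n),\qquad \|r_n\|_2=O(n^{-1/2})$$

**Proof.** Let $a=a(x)$, $b=a(y)$, $U=e(x)^Te(y)$ and $r=|\bar a|+|\bar b|+|U|$. For $r\le c$, (2) gives

$$D(x,y)/m-1=\bar a+\bar b-U+O(r^2)$$

Since $m(\ln g)'(m)=2\theta$, (3) yields

$$\ln\frac{\mathcal S(D(x,y))}{\mathcal S(m)}=N\theta(\bar a+\bar b-U)+O(1+Nr^2) \tag{11}$$

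Let $\gamma_0(x,y)$ be the left side of (11) divided by $\sigma$, minus $\sqrt\rho\,\xi(x)$. By Lemma 2.1(ii), $|\gamma_0-G|\le\delta$ whenever $|\xi(x)|$, $|\xi(y)|$ and $|W(x,y)|$ are at most $3L$. At $(X,Y)$ this condition fails with probability at most $3n^{-9}$.

Next, $\|\gamma_0-G\|_4\le C$. On $\{r\le c\}$ this follows from (11) and Lemma 2.1(i). The complement has probability at most $Ce^{-cN}$, and $\|\gamma_0\|_8\le CN$ by (3), (4) and Lemma 2.2 with $n=2$.

Let $\gamma$ be the point of $[G-\delta,G+\delta]$ closest to $\gamma_0$. Hölder's inequality gives $\|\gamma-\gamma_0\|_2\le Cn^{-9/4}$. Replacing $\gamma_0$ by $\gamma$ changes each $\ell_i$ by at most the largest of the $n(n-1)$ kernel changes, and this maximum has $L^2$ norm $O(n^{-5/4})$. The remaining part of $r_n$ is $\sqrt\rho\,n^{-1}\sum_i\xi(X_i)$. □

We use this kernel for the rest of the section. Note that $\delta=o(L)$ and

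$$\Phi(u-\delta)\le q_x(u)\le\Phi(u+\delta) \tag{12}$$

The largest absolute value in a row has $L^r$ norm $O(L)$ for each fixed $r$. Therefore, by (8),

$$\|\ell_1\|_2+Eh=O(L),\qquad (n-1)E\Delta_2^2=O(L^2) \tag{13}$$

### 3.2. Order of the Variance

**Theorem 3.2.** *Under $(A_1)$ and $(A_2)$, if $\ln n=o(p)$, then $V[H_n]=p\,n^{-1+2\eta+o(1)}$.*

**Proof.** Fix $\alpha\in(0,1/4]$ and put $u_+=-(1-\alpha)L$. Let $\Delta_i^-$ and $\Delta_i^+$ be the parts of the integral (5) below and above $u_+$. If $\Delta_i^+\ne0$, then $M_i(u_+)<k$. By (12), this has probability at most $C\exp(-n^\alpha)$. Since $\|\Delta_i\|_6=O(L)$,

$$\Big\|\sum_{i\ge2}\Delta_i^+\Big\|_3\to0 \tag{14}$$

On the other hand, $\Delta_i^-\le(u_++\delta-G_i)_+$. The mean $\bar G$ of $j$ of the $G_i$ is normal with variance $[1+(j-1)\rho]/j$. For $j=2,3$, the arithmetic-geometric mean inequality gives

$$E\prod_{i=2}^{j+1}(u_++\delta-G_i)_+\le E(u_++\delta-\bar G)_+^j\le n^{-j(1-\alpha)^2/[1+(j-1)\rho]+o(1)}$$

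Combine the case $j=2$ with (13) and (14). Combine the case $j=3$ with (14) and the conditional independence of the $G_i$ given $X_1$. Since $\alpha$ is arbitrary, we obtain

$$E\Delta^2\le n^{2\eta+o(1)},\qquad Eh^3\le n^{3-3/(1+2\rho)+o(1)} \tag{15}$$

For the lower bound, restrict (6) to $u\in[u_-,u_-+1]$, where $u_-=-(1+\alpha)L$. On this interval $q_x(u)=n^{-(1+\alpha)^2+o(1)}$ uniformly in $x$, so $B_n(q_x(u))\ge n^{-3k\alpha}$. Hence

$$h(y)\ge(n-1)n^{-3k\alpha}P\{G(X,y)\le u_--\delta\}$$

Squaring, integrating over $y$ and using (10), we get

$$Eh^2\ge(n-1)^2n^{-6k\alpha}\,\Phi_\rho(u_--\delta,u_--\delta)=n^{2-6k\alpha-2(1+\alpha)^2/(1+\rho)+o(1)}$$

Let $\alpha\downarrow0$. Then (7), (13) and (15) give $nV[T]=n^{2\eta+o(1)}$. Lemma 3.1 completes the proof. □

### 3.3. Exact Constant and Asymptotic Normality

**Theorem 3.3.** *Under $(A_1)$ and $(A_2)$, if $\ln n=o(p^{1/3})$, then*

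$$V[H_n]\sim\frac{\theta^2(1+2\theta)^{3/2}}{2(4\pi)^\eta}\,\frac{\Gamma(k-\eta)^2}{\Gamma(k)^2}\,\frac{p}{n^{1-2\eta}(\ln n)^{1+\eta}} \tag{16}$$

*and $(H_n-EH_n)/\sqrt{V[H_n]}$ converges in distribution to the standard normal law.*

**Proof.** Now $L\delta\to0$. By passing to subsequences, we may assume that $\rho$ converges. Define $u_n$ by $n\Phi(u_n)=1$, so that $u_n\sim-L$ and $e^{-u_n^2/2}\sim\sqrt{2\pi}L/n$. By (10),

$$Q_n:=\Phi_\rho(u_n,u_n)\sim(1+\rho)^{3/2}(1-\rho)^{-1/2}(4\pi\ln n)^{-\eta}n^{-2+2\eta} \tag{17}$$

Substitute $u=u_n+t/L$ and $u'=u_n+t'/L$. The expectation $E\Omega(u,u')$ lies between $\Phi_\rho(u-\delta,u'-\delta)$ and $\Phi_\rho(u+\delta,u'+\delta)$. For fixed $t,t'$, (10) and (12) thus give

$$nq_x(u)\to e^t\ \text{ uniformly in }x,\qquad E\Omega(u,u')\sim Q_ne^{(1-\eta)(t+t')} \tag{18}$$

We first find the limit of $\Pi$. Call $(X_2,X_3)$ *exceptional* if $e(X_2)^Te(X_3)>1/2$, or $\gamma(X_2,X_3)\le u$, or $\gamma(X_3,X_2)\le u'$. This has probability $O(1/n)$. Since $\Omega=O(1/n)$ always, exceptional pairs contribute $O(n^{-2})=o(Q_n)$ to $E\Omega$.

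For any other pair $(x,x')$, write $[e(x)+e(x')]/2=re''$, with $e''$ a unit vector and $0\le r\le\sqrt3/2$. Apply Lemma 2.1(ii) to the cosines of $e(Y)$ with $e(x)$, $e(x')$ and $e''$. Outside an event of probability $3n^{-9}$, the variable $[G(x,Y)+G(x',Y)]/2$ is within $O(\delta)$ of a centered normal variable with variance $\rho+(1-\rho)r^2\le5/6$. Consequently, uniformly over these pairs,

$$\Omega\le n^{-6/5+o(1)}=o(1/n)$$

Given such a pair, $(M_2(u),M_3(u'))$ is a sum of $n-3$ independent pairs of indicators. Their success probabilities are asymptotic to $e^t/n$ and $e^{t'}/n$, and their joint success probability is $\Omega$. The two counts therefore converge to independent Poisson variables, uniformly over the pairs. With $\omega(t)=e^{(k-1)t-e^t}/\Gamma(k)$, it follows that

$$E[\Omega\Pi]\sim Q_ne^{(1-\eta)(t+t')}\omega(t)\omega(t') \tag{19}$$

Next we justify integrating (19) over $u,u'\le u_+$, with $\alpha=1/4$. The function $\ln\Phi_\rho$ is concave, so it lies below its tangent plane at $(u_n,u_n)$. This gives $E\Omega\le CQ_ne^{\lambda_n(t+t')}$ for all $t,t'$, where $\lambda_n=1-\eta+o(1)\in[1/2,2]$ by (10) and concavity. Also, $(\ln\Phi)'\ge L/2$ on $(-\infty,u_+]$, so $nq_x(u)\ge e^{(t-1)/2}$ when $t\ge1$ and $u\le u_+$. Together with the bound on $\Pi$ in (9), these estimates give an integrable majorant of $E[\Omega\Pi]/Q_n$.

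Since $\int e^{(1-\eta)t}\omega(t)dt=\Gamma(k-\eta)/\Gamma(k)$, dominated convergence, (13) and (14) yield

$$E\Delta^2\sim n^2E[\Delta_2^-\Delta_3^-]\sim\frac{n^2Q_n}{L^2}\,\frac{\Gamma(k-\eta)^2}{\Gamma(k)^2} \tag{20}$$

By (6),

$$Eh^2=(n-1)^2\iint E\big[\Omega\,B_n(q_{X_2}(u))B_n(q_{X_3}(u'))\big]\,du\,du'$$

Here $B_n(q_x(u))\to\omega(t)$ uniformly in $x$. By (18) and Fatou's lemma, $Eh^2$ is asymptotically at least the right side of (20). Also $Eh^2\le E\Delta^2$. Hence (7) and (13) give $nV[T]\sim Eh^2\sim E\Delta^2$. Formula (16) follows from Lemma 3.1, (17) and the identity

$$\sigma^2(1+\rho)^{3/2}(1-\rho)^{-1/2}=N\theta^2(1+2\theta)^{3/2}$$

Finally, the projection used in Lemma 2.3 has variance asymptotic to $V[T]$. In view of (13), $T-ET$ equals $-n^{-1}\sum_i[h(X_i)-Eh]$ up to an error of $L^2$ norm $o(\sqrt{V[T]})$. By (15) and $\rho\le1/3$, the Lyapunov ratio of this sum is

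$$\frac{E|h-Eh|^3}{\sqrt n\,V[h]^{3/2}}\le n^{-\frac12+\frac{3\rho}{(1+\rho)(1+2\rho)}+o(1)}\le n^{-1/20+o(1)}$$

This proves asymptotic normality. □

For normal data with $\ln n=o(p^{1/3})$, (16) becomes

$$V[H_n]\sim\frac{\Gamma(k-1/4)^2}{4\pi^{1/4}\Gamma(k)^2}\,\frac{p}{\sqrt n\,(\ln n)^{5/4}}$$

whereas (1) predicts $p/(2n)$.

## 4. The Sample Size Threshold

In this section $(A_1)$ and $(A_2)$ hold, and we use the kernel $\gamma(x,y)=\ln[n\mathcal S(D(x,y))f(x)]$. Up to an additive constant, $T=H_n-H_n^*$, where

$$H_n^*=-\frac1n\sum_{i=1}^n\ln f(X_i),\qquad nV[H_n^*]=V_f[\ln f]\sim\theta p \tag{21}$$

Put $\lambda=m/\theta=\varepsilon+2m$ and $s_0=\frac m2\,n^{-2/(p-1)}$. Since $0\le x-x^{p/(p-1)}\le1/(p-1)$ on $[0,1]$,

$$N\lambda ms_0^2=\tau+O(1) \tag{22}$$

### 4.1. Probabilities of Caps

Using (2) in polar coordinates at the pole of the cap, we find

$$\partial_sF(a,s)=Z^{-1}g(s)^{N/2}e^{-Na-N\Psi(a,s)},\qquad \Psi(a,s)=s(1-\varepsilon a)-\frac1N\ln Ee^{NzU}$$

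where $z=\sqrt{g(a)g(s)}$. The derivative of $\ln Ee^{xU}$ is the Bessel ratio $I_{\nu+1}(x)/I_\nu(x)$ with $\nu=N/2$. Amos [16] proved that, for $x>0$ and $\nu\ge0$,

$$\frac{x}{\nu+1+\sqrt{x^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac{x}{\nu+\sqrt{x^2+\nu^2}}$$

Let $v(z)\ge0$ solve $v+v^2=z^2$. These bounds imply, uniformly in $z$,

$$z\,\frac{E[Ue^{NzU}]}{Ee^{NzU}}=v(z)\{1+O(1/N)\} \tag{23}$$

**Lemma 4.1.** *There is a constant $s_1>0$ such that, uniformly for $a\le K+1$ and $0<s\le s_1$,*

$$\Psi(a,s)=-\lambda s(\bar a-ms/2)+O\big(s(\bar a^2+s^2+1/N)\big) \tag{24}$$

$$F(a,s)\asymp Z^{-1}\mathcal S(s)e^{-Na-N\Psi(a,s)},\qquad \partial_s\ln F\asymp(\ln\mathcal S)' \tag{25}$$

$$s=\tfrac m2\,F(a,s)^{2/(p-1)}\exp\{2\bar a+O(s+N^{-1}\ln N)\} \tag{26}$$

*The inequality $\partial_s\ln F\le C(\ln\mathcal S)'$ holds for all $a\le K+1$ and $0<s\le m$.*

**Proof.** By (23),

$$\frac1N\ln Ee^{NzU}=\{1+O(1/N)\}\int_0^z\frac{v(t)}t\,dt=\frac{z^2}2-\frac{z^4}4+O(z^6+z^2/N)$$

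Substituting $z^2=(m+2m\bar a-\varepsilon\bar a^2)(2s-\varepsilon s^2)$ gives (24).

From (23) and $v\le z^2$ we also get $|\partial_s\Psi|\le C$. Therefore $s\,\partial_s\ln(\partial_sF)$ is at most $CN$ for $s\le m$, and at least $cN$ for $s\le s_1$ if $s_1$ is small. Integration gives $F\ge cs\,\partial_sF/N$ in the first range and $F\asymp s\,\partial_sF/N$ in the second. Comparison with (3) proves (25) and the last assertion.

Finally, (3), (4) and (25) give

$$F(a,s)=(2s/m)^{(N+2)/2}\exp\{-N\bar a+O(Ns+\ln N)\}$$

which implies (26). □

### 4.2. Variance Near and Above the Threshold

For $0<q<1$, define

$$h_q(y)=q^{-1}P\{a(X)\le K,\ F(a(X),D(X,y))\le q\}$$

Thus $h_q(y)$ measures how often $y$ is covered by a cap of probability $q$ with a random pole.

**Lemma 4.2.** *If $\tau=O(\ln p)$, then*

$$\sup_{q\le N^2/n}E[h_q(Y)^2]\le e^{\tau+o(\ln p)},\qquad E[h_{1/n}(Y)^2]\ge e^{\tau-o(\ln p)}$$

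**Proof.** The hypothesis gives $s_0=O(\sqrt{\ln N/N})$ and $(\ln n)/N\to\infty$. For $a\le K+1$ we have $F(a,s_1)\ge e^{-CN}>N^2/n$. So (26) shows that

$$F(a,s)\le N^2/n\quad\Longrightarrow\quad s\le(1+o(1))s_0e^{2\bar a}\le Cs_0 \tag{27}$$

and that $s\sim s_0e^{2\bar a}$ when $F(a,s)=1/n$. In particular, $h_q(y)=0$ unless $b=a(y)\le K+1/2$. We consider only such $y$.

Use polar coordinates at $y$. Let $s=D(x,y)$, and let $U$ be the cosine of the angle at $y$ between $x$ and $\mu$. Then $a(x)=a_s:=d(b,s,U)$, and for small $s$,

$$\bar a_s=\bar b+ms+O(s|\bar b|+\sqrt s\,|U|),\qquad |s\,\partial_sa_s|\le C\sqrt s \tag{28}$$

Put $w(s)=Z^{-1}\mathcal S(s)e^{-Na_s}$. Since $s(\ln\mathcal S)'\asymp N$, (28) shows that $w$ increases from $0$ on an interval $(0,c]$, with $dw\asymp Z^{-1}e^{-Na_s}d\mathcal S$. Let $E_U$ denote the average over a uniform direction at $y$. Then, using (25) for the second relation,

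$$q\,h_q(y)\asymp E_U\int\mathbf 1\{a_s\le K,\ F(a_s,s)\le q\}\,dw(s),\qquad w(s)\asymp F(a_s,s)e^{N\Psi(a_s,s)} \tag{29}$$

Let $\Xi$ be the supremum of $e^{N\Psi(a_s,s)}$ over all $s$ with $a_s\le K$ and $F(a_s,s)\le N^2/n$, and let $\Xi=0$ if there is no such $s$. The $dw$-measure of a set is at most the supremum of $w$ on it. Hence $h_q(y)\le CE_U\Xi$, and $Eh_q^2\le CE\Xi^2$.

By (22), (24), (27) and (28),

$$\ln\Xi\le C(1+\tau)+CNs_0(|\bar b|+|U|)$$

Lemma 2.1(i) then gives $E\Xi^4\le N^C$. It also shows that the event

$$|\bar b|\le N^{-1/2}\ln N,\qquad |U|\le N^{-1/2}\ln N \tag{30}$$

fails with probability at most $Ce^{-c\ln^2N}$. The complement of (30) thus contributes $o(1)$ to $E\Xi^2$.

On (30), uniformly in $s\le Cs_0$, (24) and (28) give

$$N\Psi(a_s,s)=-N\lambda s(\bar b+ms/2)+o(1) \tag{31}$$

The density of $\bar b$ in this range is $\asymp\sqrt N\,e^{-N\bar b^2/(2\theta)}$. Since $\lambda=m/\theta$,

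$$-2N\lambda s\Big(\bar b+\frac{ms}2\Big)-\frac{N\bar b^2}{2\theta}=N\lambda ms^2-\frac{N(\bar b+2ms)^2}{2\theta} \tag{32}$$

On (30) we have $\bar a_s=o(1)$, so by (27) only values $s\le(1+o(1))s_0$ enter $\Xi$. For these, (32) is at most $\tau+o(\ln N)$. Integrating over $\bar b$ gives $E\Xi^2\le C(\ln N)e^{\tau+o(\ln N)}$, which is the upper bound.

For the lower bound, suppose that (30) holds and $|\bar b+2ms_0|\le N^{-1/2}$. Let $s_*$ be the smallest $s$ with $F(a_s,s)=1/n$. By (27), $s_*\le Cs_0$. Hence $\bar a_s=o(1)$ on $(0,s_*]$, and $s_*\sim s_0$. For $q=1/n$, the integral in (29) is at least $w(s_*)$. So (29) and (31) give

$$h_{1/n}(y)\ge\exp\{-N\lambda s_0(\bar b+ms_0/2)-o(\ln N)\}$$

Square this, integrate over the indicated interval of $\bar b$, and apply (32) with $s=s_0$. □

**Theorem 4.3.** *Assume $(A_1)$ and $(A_2)$.*

*(i) If $\limsup\tau/\ln p<1$, then $R_n\to1$.*

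*(ii) If $\tau/\ln p\to t\in(1,\infty)$, then $R_n=p^{t-1+o(1)}$.*

**Proof.** In both cases $\tau=O(\ln p)$. Put $F_{i,j}=F(a(X_i),D_{i,j})$. Call row $i$ *regular* if $a(X_i)\le K$ and $F_{i,k+1}\le N^2/n$. By the choice of $K$ and the binomial tail bound, a given row is irregular with probability at most $Ce^{-10N}$.

On a regular row, (24), (25) and (27) give

$$|\ell_i|\le|\ln(nF_{i,k})|+CNs_0(|\bar a(X_i)|+s_0)+C,\qquad J_i\le C\ln(F_{i,k+1}/F_{i,k})$$

By Lemma 2.2, irregular rows contribute $o(1)$ to the second moments of $\ell_i$ and $J_i$. Using (8), we get

$$\|\ell_1\|_2=O(\ln N),\qquad Eh+(n-1)E\Delta_2^2=O(1) \tag{33}$$

By Stone's cone argument [17] (see also [7]), a sample point is almost surely among the $k$ nearest neighbors of at most $k6^p$ others. So at most $k6^p$ of the $\Delta_i$ are nonzero. By the Cauchy-Schwarz inequality, (8) and Lemma 2.2,

$$E\Big(\sum_{i\text{ irregular}}\Delta_i\Big)^2\le k^26^p\,E\big[J_2^2\mathbf 1\{\text{row 2 is irregular}\}\big]\le C6^pN^2e^{-5N}\to0$$

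On a regular row, change the variable in (5) from $u$ to $q=q_{X_i}(u)$. Only values $q\le N^2/n$ occur, and $du\asymp dq/q$ by (25). Moreover,

$$E\big[\Omega\,\mathbf 1\{a(X_2)\le K,\ a(X_3)\le K\}\big]=qq'E[h_qh_{q'}]$$

Therefore (9) and Lemma 4.2 give

$$E\big[\Delta_2\Delta_3\mathbf 1\{\text{rows 2, 3 are regular}\}\big]\le C\int_0^{N^2/n}\!\!\int_0^{N^2/n}E[h_qh_{q'}]\,e^{-n(q+q')/8}\,dq\,dq'\le\frac{e^{\tau+o(\ln p)}}{n^2}$$

It follows that $E\Delta^2\le e^{\tau+o(\ln p)}$.

Conversely, restrict (6) to $a(X)\le K$ and $1/n\le q\le2/n$. In this range $B_n(q)\ge c$, $du\ge c\,dq/q$ and $qh_q\ge h_{1/n}/n$. Thus $h\ge c\,h_{1/n}$. Combining these estimates with (7), (33) and Lemma 4.2, we obtain

$$e^{\tau/2-o(\ln p)}-C\ln p\le\sqrt{nV[H_n-H_n^*]}\le e^{\tau/2+o(\ln p)}$$

Compare this with (21). In case (i), the standard deviation of $H_n-H_n^*$ is negligible relative to that of $H_n^*$. In case (ii) it dominates, and $nV[H_n]=p^{t+o(1)}$. □

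### 4.3. Lower Bound for Intermediate Sample Sizes

In the remaining range, we show that the neighbors of typical points lie in a set of very small probability. This is the displacement toward the mode that Chen [13] established for normal data with $\ln n$ proportional to the dimension.

**Theorem 4.4.** *Assume $(A_1)$ and $(A_2)$. If $\ln n\ge c_1p$ for a fixed $c_1>0$, and $\tau/\ln p\to\infty$, then eventually $nV[H_n]\ge e^{c\tau}$, where $c>0$ depends only on $k$, $\beta$ and $c_1$.*

**Proof.** By (22), $Ns_0^2\asymp\tau\to\infty$. Call $x$ *central* if $|\bar a(x)|\le N^{-1/2}$. By Lemma 2.1, $X$ is central with probability at least $c$. We claim that, for central $x$ with $a(x)=a$,

$$\frac1{2n}\le F(a,s)\le\frac2n\quad\Longrightarrow\quad cs_0\le s\le m-c_2 \tag{34}$$

where $c_2>0$ is a small constant. The lower bound follows from (26) if $s\le s_1$, and is immediate otherwise. For the upper bound, suppose that $Y$ is central and $e(x)^Te(Y)\ge2c_2/m$. Then $D(x,Y)\le m-c_2$ by (2). The density of the cosine therefore gives $F(a,m-c_2)\ge ce^{-Cc_2^2N}$. This exceeds $2/n$ if $c_2$ is small enough, which proves (34).

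Take $x$ and $s$ as in (34), and condition on $D(x,Y)=s$. Then $a(Y)=d(a,s,U')$, where $U'$ has density proportional to $e^{Nzu}(1-u^2)^{(N-1)/2}$. The negative logarithm of this density has second derivative at least $N-1$. Hence $V[U']\le1/(N-1)$ by the Brascamp-Lieb inequality [18].

By (23), $\bar a(Y)$ thus has conditional variance $O(1/N)$ and conditional mean $ms-v+O(N^{-1/2})$, where $v\in[0,1]$ solves $v+v^2=mg(s)$. Since $\varepsilon m+m^2=1$,

$$(v-ms)(1+v+ms)=s(m-s)$$

It follows from (34) that $v-ms\ge2c_3s_0$ for a constant $c_3>0$. Put $\mathcal B=\{y:\bar a(y)\le-c_3s_0\}$. By Chebyshev's inequality, the conditional probability of $Y\in\mathcal B$ is at least $1/2$. Integrating over those $s$ with $1/(2n)\le F(a,s)\le1/n$ gives

$$P\{F(a,D(x,Y))\le1/n,\ Y\in\mathcal B\}\ge\frac1{4n}$$

Now restrict (6) to central $X$ and to those $u$ with $1/n\le q_X(u)\le2/n$. By (34) and the last assertion of Lemma 4.1, these $u$ fill an interval of length at least $c$. On it, $B_n\ge c$. Therefore

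$$E[h(Y)\mathbf 1\{Y\in\mathcal B\}]\ge c$$

On the other hand, $P(Y\in\mathcal B)\le Ce^{-c\tau}$ by Lemma 2.1(i). The Cauchy-Schwarz inequality gives $Eh^2\ge ce^{c\tau}$.

By Lemma 2.2 and (8), $Eh+\|\ell_1\|_2=O(N)$. Since $e^{c\tau}$ exceeds every power of $N$, the result follows from (7) and (21) after decreasing $c$. □

Combining the three ranges gives the threshold.

**Corollary 4.5.** *Assume $(A_1)$ and $(A_2)$. Let $c_*=m^2(1+m^2)/4$ and fix $\alpha\in(0,1)$. Then*

$$R_n\to\infty\quad\text{if } n\le\Big[(1-\alpha)\frac{c_*p}{\ln p}\Big]^{p/4},\qquad\qquad R_n\to1\quad\text{if } n\ge\Big[(1+\alpha)\frac{c_*p}{\ln p}\Big]^{p/4}$$

**Proof.** The second statement is Theorem 4.3(i). In the first case, $\tau/\ln p\ge1/(1-\alpha)$. Every subsequence has a further subsequence along which $(\ln n)/p$ and $\tau/\ln p$ converge in $[0,\infty]$. If the first limit is zero, apply Theorem 3.2. Otherwise apply Theorem 4.3(ii) or Theorem 4.4, according as the second limit is finite or infinite. □

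**Corollary 4.6.** *Under $(A_1)$, for $n=2^p$ and all large $p$, we have $nV[H_n]\ge e^{cp}$. At the same time, for each fixed $r$, the $r$-th absolute central moment of a single summand of $H_n$ is $O(p^r)$.*

**Proof.** Here $\tau=c_*p/16$. Apply Theorem 4.4 and Lemma 2.2. □

Thus, in a variance bound of the type of Theorem 18 in [8], the kissing number cannot be replaced by a subexponential function of the dimension, even for normal data.

## 5. Discussion and Conclusions

For fixed $k$ and von Mises-Fisher distributions with $\kappa\ge\beta p$, the approximation (1) cannot be made uniform in the dimension, even up to a subexponential factor. When $n$ and $p$ both grow, it becomes accurate only at the superexponential sample size of Corollary 4.5. For normal data this size is $[p/(2\ln p)]^{p/4}$. Below it, the variance is dominated by observations that are unusually close to the mode and serve as neighbors of many others. The uniform distribution has no such points, and its variance is $O(1/n)$ uniformly in $p$.

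Since $V_f[\ln f]\to\infty$, the statement $R_n\to1$ confirms only the leading term of (1), and not the constant $\psi_1(k)$. The results are asymptotic and concern fluctuations about $EH_n$; the bias is not addressed. They do not conflict with the simulations in [3], which use $p\le10$ and small $\kappa$. In the range of Theorem 4.4 we have proved only a lower bound. The critical case $\tau\sim\ln p$, concentrations $0<\kappa=o(p)$, and growing $k$ are not treated.
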